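\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\jb}[1]{\langle #1 \rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}

\title{Noise gains a derivative: The exact approximation order of the two-layer Delay-SDE-net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Delay-SDE-net replaces the coefficients of a stochastic delay differential equation by neural networks. For Barron coefficients, Eggen and Midtfjord bounded its error by a term of order $m^{-1/2}$ in the width $m$, plus terms that do not decay. The coefficients themselves, as functions of $n$ variables, can be approximated at the rate $m^{-1/2-3/(2n)}$ and no faster. We show that the solution can be approximated faster than its drift. For bounded coefficients, elliptic noise and a given initial path of bounded variation, the minimax error with $m$ drift neurons, $m'$ diffusion neurons and bounded path norms has exact order $m^{-1/2-5/(2n)}+(m')^{-1/2-3/(2n)}$. There are no logarithmic factors. The result allows multiple delays, state-dependent diffusion, and activation functions such as ReLU, tanh and the sigmoid. A strict gain over the coefficient rate persists for all random initial paths with finite moments.
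\end{abstract}

\noindent\textbf{Keywords:} Stochastic delay differential equations $\cdot$ Barron spaces $\cdot$ Regularization by noise $\cdot$ Kolmogorov widths $\cdot$ Lower bounds

\section{Introduction}

Stochastic delay differential equations (SDDEs) describe time series that have both memory and randomness. In the Delay-SDE-net of \citet{EM}, the drift and diffusion of such an equation are neural networks. Their inputs are time and $p$ lagged values of a $d$-dimensional state, that is, $n=dp+1$ variables. A basic question is how wide the networks must be to reproduce the true process to a given accuracy.

Theorem 2 of \citet{EM} addresses this for two-layer networks with $m$ neurons and coefficients in Barron space. It bounds the root mean square error by $C(m^{-1}+\epsilon_F+C_{g_e})^{1/2}$, where $\epsilon_F$ is the probability of being outside a bounded domain and $C_{g_e}$ is the size of an added epistemic noise. The proof inserts the Monte Carlo rate of \citet{Barron} and \citet{LMW} into Gr\"onwall's inequality. Later error bounds for neural SDEs also pass through the approximation error of the coefficients, see \citet{CFK}, \citet{KPT} and, for fractional noise, \citet{DMV}.

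The reach of this approach is known. For ReLU networks, Barron functions can be approximated at the rate $m^{-1/2-3/(2n)}$, even uniformly \citep{Mat,Bach,SX,Siegel}, and the exponent is optimal in $L_2$ \citep{SX}. Hence $1/2+3/(2n)$ is the best exponent that can come from an $L_2$ or uniform bound on the error of the drift.

However, the drift enters the solution only through its integral along a noisy path, and this integral averages out oscillations. For Markov processes, the effect underlies the $H^{-1}$ estimates of \citet{KV} and the It\^o--Tanaka trick of \citet{FGP}. \citet{GL} used it to prove stability of SDEs in negative Sobolev norms of the drift. We prove an estimate of this kind jointly in the present and delayed states of an SDDE, and construct networks adapted to it. Under ellipticity, and for a given initial path of bounded variation, the resulting error is
\[
 m^{-\frac12-\frac{5}{2n}}+(m')^{-\frac12-\frac{3}{2n}},
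\]
where $m$ and $m'$ are the widths of the drift and diffusion nets. We also prove that neither term can be improved by networks of bounded path norm. When the diffusion is state-independent, as in the model trained by \citet{EM}, and $m'=m$, only the first term remains. For a scalar series with one delay, the three exponents discussed above are $1/2$, $1$ and $4/3$.

Section \ref{s:pre} collects notation and approximation tools, and Section \ref{s:model} defines the model. The upper bound, which also covers random initial paths, is Theorem \ref{t:upper} in Section \ref{s:upper}. The lower bound is Theorem \ref{t:lower} in Section \ref{s:lower}. Section \ref{s:end} discusses what remains open, and the appendix contains the proofs of two lemmas about networks.

\section{Preliminaries}\label{s:pre}

We first fix the equation and the function classes. We then prove two lemmas that turn linear approximation into approximation by networks.

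\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$-norm, $\jb{z}=(1+|z|^2)^{1/2}$ and $s_+=\max(s,0)$. For random variables, $\norm{\cdot}_{L_2}=(E|\cdot|^2)^{1/2}$. The inner product $(\cdot,\cdot)$ and the norms $\norm{\cdot}_2$ and $\norm{\cdot}_{H^k}$ refer to Lebesgue measure. For a seminorm $\norm{\cdot}_H$ and a real number $M>0$, the Kolmogorov width of a set $\mathcal A$ is
\[
 d_M(\mathcal A;H)=\inf_{\dim V\le M}\ \sup_{A\in\mathcal A}\ \inf_{v\in V}\norm{A-v}_H .
\]
Constants $c,C>0$ may change from line to line. They never depend on the widths of the networks.

\subsection{SDDEs with multiple delays}

Fix $T>0$, $d\ge1$, $p\ge2$ and lags $0=\tau_1<\dots<\tau_p=\tau$, and put $n=dp+1$. Let $W$ be a $d$-dimensional $(\mathcal F_t)$-Brownian motion. Let $\eta$ be a continuous $\mathcal F_0$-measurable path on $[-\tau,0]$ with $E\norm{\eta}_\infty^2<\infty$. For Lipschitz functions $f:\R^n\to\R^d$ and $g:\R^n\to\R^{d\times d}$, the true process is the strong solution of
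\begin{equation}\label{e:sdde}
 dX(t)=f(Z(t))\,dt+g(Z(t))\,dW(t),\qquad Z(t)=\big(t,X(t-\tau_1),\dots,X(t-\tau_p)\big),
\end{equation}
with $X=\eta$ on $[-\tau,0]$.

We use the following Gaussian bound \citep[Theorem 1.2]{MPZ}, which goes back to \citet{Aronson}. Consider an ordinary SDE in $\R^k$ whose coefficients are bounded, measurable in time and Lipschitz in space, and whose diffusion is uniformly elliptic. For $0<t-s\le T$, its transition density from $(s,y)$ to $(t,x)$ is at most
\begin{equation}\label{e:gauss}
 C(t-s)^{-k/2}\exp\Big(-\frac{|x-y|^2}{C(t-s)}\Big).
\end{equation}
Here $C$ depends only on $k$, $T$ and the bounds just listed.

\subsection{Two-layer neural networks and Barron spaces}

The following condition is in force throughout.

\begin{assum}\label{a:act}
The activation $\sigma:\R\to\R$ is continuous. Its distributional derivative $\sigma''$ is a nonzero signed measure without singular continuous part, and $\int(1+|r|)\,|\sigma''|(dr)<\infty$.
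\end{assum}

This covers ReLU, tanh, the sigmoid, softplus and GELU, and all non-affine activations with $\gamma(\sigma)<\infty$ in the sense of \citet{LMW}. It implies that $\sigma$ is Lipschitz and that, for some constants $\sigma_0,\sigma_1$,
\begin{equation}\label{e:relu}
 \sigma(s)=\sigma_0+\sigma_1s+\int(s-r)_+\,\sigma''(dr).
\end{equation}
The Barron norm of $h:\R^n\to\R$ is
\[
 \norm{h}_\B=\inf\Big\{\int(1+|w|_1+|b|)\,d|\nu| \ :\ h(z)=\int\sigma(w\cdot z+b)\,\nu(dw,db)\ \text{for all }z\in\R^n\Big\}.
\]
After reweighting the representing measure, this is the norm of \citet{EM}, taken on the whole space. A function with $\norm{h}_\B\le Q$ is $CQ$-Lipschitz and satisfies $|h(0)|\le CQ$. We let $\Net_m(Q)$ be the set of networks
\[
 h(z)=\sum_{i=1}^m a_i\sigma(w_i\cdot z+b_i)\quad\text{with path norm}\quad\sum_{i=1}^m|a_i|(1+|w_i|_1+|b_i|)\le Q .
\]
For vector and matrix functions, membership is understood entrywise. Finally, $\mathcal R_k$ is the set of functions $\zeta\mapsto(w\cdot\zeta+b)_+$ on $\R^k$ with $|(w,b)|\le1$.

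The first lemma rests on the covering argument of \citet[Lemma 6]{Mat}.

\begin{lemma}\label{l:width}
For every measure $\nu$ on $\R^k$ with $m_2=\int\jb{\zeta}^2d\nu<\infty$ and every $L>0$,
\[
 d_L(\mathcal R_k;L_2(\nu))\le C_k\,m_2^{1/2}L^{-3/(2k)}.
\]
\end{lemma}

\begin{proof}
Normalize $m_2=1$. Let $\nu_1$ be the image of $\jb{\zeta}^2\nu$ under $\zeta\mapsto(\zeta,1)/\jb{\zeta}\in S^k$. By homogeneity it suffices to approximate the functions $(v\cdot\theta)_+$, $|v|=1$, in $L_2(\nu_1)$. Let $\nu_2$ be the average of $\nu_1$ and the uniform probability measure on $S^k$, and put $H_v=\{\theta:v\cdot\theta>0\}$.

Scaling one coordinate of $v$ to $\pm1$ divides these sets into $2k+2$ classes. Each class consists of the positivity sets of a $k$-dimensional affine space of functions, so it has VC dimension at most $k$. Such a class has $\epsilon$-packing number at most $(C/\epsilon)^k$ in $L_1$ of any probability measure \citep[Corollary 1]{Haussler}. Hence there are $C\epsilon^{-k}$ unit vectors $v_l$ such that each $v$ satisfies $\nu_2(H_v\triangle H_{v_l})\le\epsilon$ for some $l$.

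The uniform part of $\nu_2$ gives $|v-v_l|\le2\pi\epsilon$. On $H_v\triangle H_{v_l}$ we have $|v\cdot\theta|\le|v-v_l|$. Therefore
\[
 \norm{(v\cdot\theta)_+-1_{H_{v_l}}\,v\cdot\theta}_{L_2(\nu_1)}\le C\epsilon^{3/2}.
\]
The functions $1_{H_{v_l}}\theta_j$ span a space of dimension at most $C\epsilon^{-k}$. This proves the claim for large $L$. For bounded $L$ the zero space suffices.
\end{proof}

The second lemma removes neurons in stages, as in \citet{Mat} and \citet{Siegel}. In a Hilbert space each stage needs only a vertex argument in the style of \citet{BF}. The approximating subspaces need not consist of networks.

\begin{lemma}\label{l:sparse}
Let $\mu$ be a measure on $\R^n$ with $\int\jb z^2d\mu<\infty$, and let $\norm{\cdot}_H\le C\norm{\cdot}_{L_2(\mu)}$ be a Hilbertian seminorm. Suppose that $d_M(\mathcal R_n;H)\le CM^{-\alpha}$ for all $M\ge1$. If $\norm h_\B<Q$, then for every $m\geq 1$ there is $h_m\in\Net_m(Q)$ with
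\[
 \norm{h-h_m}_H\le CQ\,m^{-1/2-\alpha}.
\]
\end{lemma}

\begin{proof}
For $m<16$ take $h_m=0$. Otherwise put $M=\lfloor m/16\rfloor$, and work modulo the null space of the seminorm. By \eqref{e:relu}, there is a space $V$ of dimension at most $M$ within distance $\epsilon=CM^{-\alpha}$ of every normalized neuron $\pm\sigma(w\cdot z+b)/(1+|w|_1+|b|)$. By sampling from a representing measure, $h/Q$ is within $\epsilon$ of a finite sum $\sum_{i\le K}c_iA_i$ of normalized neurons, with $c_i>0$ and $\sum c_i\le1$.

Suppose $K\ge8(M+1)$. Let $S$ index the $\lceil K/2\rceil$ smallest weights, each of which is at most $2/K$. Let $P$ be the orthogonal projection onto $V$, and let $\Gamma$ be the Gram matrix of the vectors $c_i(A_i-PA_i)$, $i\in S$. Its trace is at most $2\epsilon^2/K$, so at most $K/8$ eigenvalues exceed $16\epsilon^2/K^2$. Consider the polytope of all $x\in[-1,1]^S$ that are orthogonal to the corresponding eigenvectors and satisfy
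\[
 \sum_{i\in S}x_ic_i=0,\qquad\sum_{i\in S}x_ic_iPA_i=0 .
\]
There are at most $K/4$ equations, so a vertex $x$ has at least $K/4$ coordinates equal to $\pm1$. Replacing $x$ by $-x$ if necessary, at least $K/8$ coordinates equal $-1$.

Replace $c_i$ by $c_i(1+x_i)$ for $i\in S$. The weights stay nonnegative and keep their sum, and at most $7K/8$ remain positive. The function changes by $(x^T\Gamma x)^{1/2}\le4\epsilon/\sqrt K$ in $H$. Repeat until fewer than $8(M+1)\le m$ neurons are left. The errors are dominated by a geometric series with sum $C\epsilon/\sqrt M$.
\end{proof}

\section{The Delay-SDE-net}\label{s:model}

Here we define the error of a model and express it along the true process. Given Lipschitz coefficients $\tilde f$ and $\tilde g$, let $\tilde X$ solve \eqref{e:sdde} with these coefficients and the same $\eta$ and $W$. When $\tilde f$ and $\tilde g$ are two-layer networks, $\tilde X$ is the continuous-time two-layer Delay-SDE-net. We return to its optional epistemic term after Theorem \ref{t:upper}. Define
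\[
 \Err(\tilde f,\tilde g)=\sup_{t\le T}\norm{\tilde X(t)-X(t)}_{L_2},\qquad
 R(t)=\int_0^t(\tilde f-f)(Z)\,ds+\int_0^t(\tilde g-g)(Z)\,dW .
\]

\begin{lemma}\label{l:stab}
We have $c\sup_{t\le T}\norm{R(t)}_{L_2}\le\Err(\tilde f,\tilde g)\le C\sup_{t\le T}\norm{R(t)}_{L_2}$. The constants depend only on $p$, $T$ and a Lipschitz bound for $\tilde f$ and $\tilde g$.
\end{lemma}

\begin{proof}
Put $e(t)=\sup_{s\le t}\norm{\tilde X(s)-X(s)}^2_{L_2}$. We have
\[
 \tilde X(t)-X(t)-R(t)=\int_0^t\big(\tilde f(\tilde Z)-\tilde f(Z)\big)ds+\int_0^t\big(\tilde g(\tilde Z)-\tilde g(Z)\big)dW .
\]
By the It\^o isometry, the right side has squared norm at most $C\int_0^te(s)\,ds$. Gr\"onwall's inequality gives the upper bound, and the triangle inequality gives the lower bound.
\end{proof}

The law of $Z$ does not depend on the networks. We can therefore fix the norm of approximation before choosing them.

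\section{Theoretical error of the two-layer Delay-SDE-net}\label{s:upper}

We bound the drift part of $R$ by a negative Sobolev norm, estimate the widths of $\mathcal R_n$ in that norm, and apply Lemma \ref{l:sparse}. The assumptions on the true equation are as follows.

\begin{assum}\label{a:barron}
All entries of $f$ and $g$ have Barron norm less than $Q$.
\end{assum}

\begin{assum}\label{a:ell}
On $[0,T]\times\R^{dp}$ we have $|f|\le\kappa$ and $\kappa^{-1}\Id\le gg^T\le\kappa\Id$.
\end{assum}

\subsection{Averaging over present and delayed states}\label{s:avg}

Let $\Lambda$ be the finite set of nonnegative integer combinations of the lags that lie in $[0,T)$. Choose $\delta>0$ so that distinct points of $\Lambda$ are at least $2\delta$ apart, and choose $\theta\in[1/2,1)$ with $(1-\theta)T\le\delta$. Between consecutive points $\lambda<\lambda'$ of $\Lambda\cup\{T\}$, cut at the points $\lambda+(\lambda'-\lambda)\theta^j$, $j\ge0$. This partitions $(0,T]$ into intervals $I=(a,a']$. With $r_I=\sqrt{a-\lambda}$, we have
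\begin{equation}\label{e:whitney}
 |I|\le\min(\delta,r_I^2),\qquad\sum_I|I|^{1/4}<\infty .
\end{equation}

We say that $I$ belongs to \emph{phase} $i$ if $\tau_i$ is the largest lag below $a$. In phase $i$ we put $D=di$ and split the input as $z=(\zeta,x)\in\R^{n-D}\times\R^D$. Here $x=(x_1,\dots,x_i)$ holds the first $i$ lagged states. The remaining part of $Z(s)$ is
\[
 \zeta(s)=\big(s,\eta(s-\tau_{i+1}),\dots,\eta(s-\tau_p)\big),
\]
which is $\mathcal F_0$-measurable. On $\R^D$, define a probability density and a dual norm by
\[
 \varpi_I(x)=\prod_{l\le i}\big(2\sqrt{a-\tau_l}\big)^{-d}\exp\Big(-\frac{|x_l-\eta(0)|_1}{\sqrt{a-\tau_l}}\Big),
\]
\[
 \norm h_{-1,I}=\sup\Big\{\int h\phi\,\varpi_I\,dx\ :\ \phi\in C_b^1,\ \int\big(r_I^{-2}\phi^2+|\nabla\phi|^2\big)\varpi_I\,dx\le1\Big\}.
\]
This norm is Hilbertian. Moreover, $\norm h_{-1,I}\le r_I\norm h_{L_2(\varpi_I)}$ and $|\nabla\varpi_I|\le C\varpi_I/r_I$.

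\begin{prop}\label{p:avg}
Under Assumptions \ref{a:barron} and \ref{a:ell}, for every Lipschitz $h:\R^n\to\R$ and every $t\in I=(a,a']$,
\[
 E\Big[\Big|\int_a^th(Z(s))\,ds\Big|^2\,\Big|\,\mathcal F_0\Big]\le C\int_I\norm{h(\zeta(s),\cdot)}_{-1,I}^2\,ds .
\]
The constant does not depend on $h$, $I$, $t$ or $\eta$.
\end{prop}

\begin{proof}
Only the bounds in Assumption \ref{a:ell} and the Lipschitz constants of $f,g$ are used. After conditioning and translating, we may thus assume that $\eta$ is deterministic and $\eta(0)=0$. Write $r=r_I$.

\emph{1. A system without delay.} Let $\lambda_1>\dots>\lambda_K=0$ be the points of $\Lambda$ below $a$, and put $\rho_k=\sqrt{a-\lambda_k}$. Then $r=\rho_1\le\dots\le\rho_K\le\sqrt T$. Consider
\[
 \mathbf X(s)=\big(X(s-\lambda_k)\big)_{k\le K},\qquad a\le s\le t .
\]
The windows $[a-\lambda_k,t-\lambda_k]$ occur in increasing order and are separated by gaps of length at least $\delta$. For $l\ge2$, the delayed value $X(s-\lambda_k-\tau_l)$ is either an earlier component of $\mathbf X(s)$ or a value of $\eta$.

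The equations on these windows therefore define the coefficients of a triangular ordinary SDE in $\R^{dK}$. The coefficients are bounded, uniformly continuous and Lipschitz in space. The diffusion matrix is block diagonal and uniformly elliptic. Let $Y=(Y_1,\dots,Y_K)$ solve this SDE with independent Brownian motions. Write $E_y$ for the expectation when $Y(a)=y$, and $\mathcal L$ for the generator.

\emph{2. Decoupling the starting values.} The vector $\mathbf X(a)$ depends on the noise in the windows, so we must compare the laws of $\mathbf X$ and $Y$. If $0<t'-s'\le\tau_2$, all delayed arguments on $[s',t']$ are $\mathcal F_{s'}$-measurable. The conditional density of $X(t')$ given $\mathcal F_{s'}$ then obeys \eqref{e:gauss} with $y=X(s')$. By boundedly many convolutions, the same holds for all $0\le s'<t'\le T$.

Given $\mathcal F_{a-\lambda_k}$, the path of $X$ on window $k$ solves an ordinary SDE with the earlier windows frozen in its coefficients. Its conditional law is thus given by the same kernel as the law of $Y_k$ given $y_k$ and $Y_1,\dots,Y_{k-1}$. Condition successively on windows and gaps. For every nonnegative path functional $G$ this gives, with $Y_0=0$,
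\[
 E\,G(\mathbf X)\le C\int E_y\Big[G(Y)\prod_{k\le K}\rho_k^{-d}\exp\Big(-\frac{|y_k-Y_{k-1}(t)|^2}{C\rho_k^2}\Big)\Big]dy .
\]
Here we used that the first window starts at time $\rho_1^2$, while for $k\ge2$ both $\rho_k^2$ and the preceding gap lie in $[\delta,T]$. Next,
\[
 |y_k|_1\le\sum_{l\le k}|y_l-Y_{l-1}(t)|_1+\sum_{l<k}|Y_l(t)-y_l|_1 .
\]
Divide by $\rho_k\ge\rho_l$, sum over $k$, and bound each Gaussian factor by a multiple of $\exp(-K|y_k-Y_{k-1}(t)|_1/\rho_k)$. We obtain
\begin{equation}\label{e:decouple}
 E\,G(\mathbf X)\le C\int\varpi(y)\,E_y\big[G(Y)\,\Theta(Y(t)-y)\big]dy,
\end{equation}
where $\varpi(y)=\prod_k(2\rho_k)^{-d}e^{-|y_k|_1/\rho_k}$ and $\Theta(x)=e^{C\jb{x/r}}$.

Regard $h$ as a function of $(s,y)\in[a,t]\times\R^{dK}$. Let $\norm{\cdot}_{-1}$ be defined like $\norm{\cdot}_{-1,I}$, with $\varpi$ in place of $\varpi_I$. We claim that
\begin{equation}\label{e:claim}
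 \int\varpi(y)\,E_y\Big[\Big|\int_a^th(s,Y(s))\,ds\Big|^2\Theta(Y(t)-y)\Big]dy\le C\int_a^t\norm{h(s,\cdot)}_{-1}^2\,ds .
\end{equation}
This implies the proposition. Indeed, $h$ depends only on the components with $\lambda_k\in\{\tau_1,\dots,\tau_i\}$, whose marginal density under $\varpi$ is $\varpi_I$. Averaging a test function over the other components does not increase its norm, because $\varpi$ is a product probability density. Hence $\norm{h(s,\cdot)}_{-1}\le\norm{h(\zeta(s),\cdot)}_{-1,I}$.

The increments of $Y$ have uniformly bounded exponential moments of every order. By truncation and mollification, it therefore suffices to prove \eqref{e:claim} for smooth compactly supported $h$ and for coefficients with bounded derivatives of all orders. The constants below involve only the original bounds.

\emph{3. A martingale estimate.} The function $u(s,y)=E[\int_s^th(s',Y(s'))\,ds'\mid Y(s)=y]$ is smooth, with $u$ and its derivatives bounded. It solves $\partial_su+\mathcal Lu=-h$ with $u(t,\cdot)=0$. The process
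\[
 S(s)=u(s,Y(s))+\int_a^sh(s',Y(s'))\,ds'
\]
is a martingale whose quadratic variation has density at most $C|\nabla u|^2$. Put $\Theta_s=\Theta(Y(s)-y)$. Since $|\nabla\Theta|\le C\Theta/r$ and $|\nabla^2\Theta|\le C\Theta/r^2$, It\^o's formula and Young's inequality give
\[
 \frac d{ds}E_y[S^2\Theta_s]\le\frac C{r^2}E_y[S^2\Theta_s]+C\,E_y\big[\Theta_s|\nabla u(s,Y(s))|^2\big].
\]
As $t-a\le r^2$, Gr\"onwall's inequality costs only a constant. Further, $\varpi(y)\Theta(x-y)\le C\varpi(x)e^{C|x-y|/r}$. The integral in $y$ of $e^{C|x-y|/r}$ against the kernel \eqref{e:gauss} is bounded for elapsed times up to $r^2$. So the left side of \eqref{e:claim} is at most
\begin{equation}\label{e:energy}
 C\norm{u(a,\cdot)}^2_{L_2(\varpi)}+C\int_a^t\norm{\nabla u(s,\cdot)}^2_{L_2(\varpi)}\,ds .
\end{equation}

\emph{4. An energy estimate.} Multiply the equation for $u$ by $u\varpi$ and integrate by parts. The diffusion matrix is Lipschitz and elliptic, and $|\nabla\varpi|\le C\varpi/r$. With norms in $L_2(\varpi)$, we get
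\[
 -\frac12\frac d{ds}\norm u^2\le-c\norm{\nabla u}^2+\frac Cr\norm u\norm{\nabla u}+\norm h_{-1}\big(r^{-2}\norm u^2+\norm{\nabla u}^2\big)^{1/2}.
\]
Thus $-\frac d{ds}\norm u^2+c\norm{\nabla u}^2\le Cr^{-2}\norm u^2+C\norm h_{-1}^2$. Gr\"onwall's inequality, run backwards from $t$, bounds \eqref{e:energy} by the right side of \eqref{e:claim}.
\end{proof}

\subsection{Widths in the averaged norm}

For a fixed phase $i$, with sums taken over the intervals of that phase, define a Hilbertian seminorm and a measure on $\R^n$ by
\begin{align*}
 \norm G_{H_i}^2&=\sum_I|I|^{-1/4}\,E\int_I\norm{G(\zeta(s),\cdot)}_{-1,I}^2\,ds,\\
 \int G\,d\mu_i&=\sum_I|I|^{-1/4}\,E\int_I\int G(\zeta(s),x)\,\varpi_I(x)\,dx\,ds .
\end{align*}
Then $\norm{\cdot}_{H_i}\le\sqrt T\norm{\cdot}_{L_2(\mu_i)}$. Put $\norm{\cdot}_H^2=\sum_i\norm{\cdot}_{H_i}^2$. Proposition \ref{p:avg}, the Cauchy--Schwarz inequality over $I$, and \eqref{e:whitney} give
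\begin{equation}\label{e:H}
 \sup_{t\le T}\Big\|\int_0^th(Z(s))\,ds\Big\|_{L_2}\le C\norm h_H .
\end{equation}

\begin{prop}\label{p:width}
Suppose that all moments of $\norm\eta_\infty$ are finite, and fix a phase $i$. Let $\beta>0$ be such that
\begin{equation}\label{e:beta}
 d_L(\mathcal R_{n-D};L_2(\nu))\le CL^{-\beta}\Big(\int\jb\zeta^2d\nu\Big)^{1/2}
\end{equation}
for all $L>0$ and all measures $\nu$ bounded above by the $\zeta$-marginal of $\mu_i$. Let
\[
 0<\alpha\le\min\Big\{\beta,\ \frac5{2D+3/\beta}\Big\},
\]
with $\alpha<\beta$ if $\beta D=1$. Then $d_M(\mathcal R_n;H_i)\le CM^{-\alpha}$ for all $M>0$.
\end{prop}

\begin{proof}
Let $P_k$ be the orthogonal projection, in the variable $x$ and for Lebesgue measure, onto functions that are affine on each dyadic cube of side $2^{-k}$. Put $\Delta_0=P_0$ and $\Delta_k=P_k-P_{k-1}$. For $j\in\mathbb Z^D$, let $1_j$ be the indicator of $\{x\in j+[0,1)^D\}$. Put $\omega_j=\jb j^{-(\alpha+1)(D+1)}$. Let $A(z)=(w\cdot z+b)_+$ be an element of $\mathcal R_n$, and let $w'$ be the part of $w$ that acts on $x$.

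\emph{1. The gain of one derivative.} If $G(\zeta,\cdot)$ lies in the range of $\Delta_k$ for every $\zeta$, then
\begin{equation}\label{e:gain}
 \norm G_{H_i}\le C2^{-k}\norm G_{L_2(\mu_i)}.
\end{equation}
This is clear for $k=0$. For $k\ge1$, the function $G(\zeta,\cdot)$ has mean zero on all dyadic cubes of side $\epsilon=2^{1-k}$. If $\epsilon\ge r_I$, use $\norm{\cdot}_{-1,I}\le r_I\norm{\cdot}_{L_2(\varpi_I)}$. If $\epsilon<r_I$, then $\varpi_I$ varies by a bounded factor on each such cube $U$. Poincar\'e's inequality, applied to $\phi\varpi_I$, gives
\[
 \Big|\int_UG\phi\,\varpi_I\Big|\le C\epsilon\Big(\int_UG^2\varpi_I\Big)^{1/2}\Big(\int_U(r_I^{-2}\phi^2+|\nabla\phi|^2)\varpi_I\Big)^{1/2}.
\]
Summing over $U$ proves \eqref{e:gain}.

\emph{2. The size of each level.} We claim that
\begin{equation}\label{e:level}
 \norm{1_j\Delta_kA}_{L_2(\mu_i)}\le C\omega_j2^{-3k/2}.
\end{equation}
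For every $q$ we have $\jb x^q\varpi_I\le C_q\jb{\eta(0)}^q\varpi_I'$, where $\varpi_I'$ is the density $\varpi_I$ with all scales doubled. Thus $\mu_i$ has all moments, which gives \eqref{e:level} for $k=0$. A slab of width $\epsilon$ in $\R^D$ has $\varpi_I'$-measure at most $C\epsilon/r_I$. For $w'\ne0$, \eqref{e:whitney} therefore gives
\[
 \int_{\{|w\cdot z+b|\le\epsilon|w'|\}}\jb z^q\,d\mu_i\le C_q\,\epsilon\sum_I\frac{|I|^{3/4}}{r_I}\le C_q\,\epsilon .
\]
For $k\ge1$ we have $|\Delta_kA|\le C2^{-k}$, and $\Delta_kA$ vanishes outside this set with $\epsilon=C2^{-k}$. It vanishes identically if $w'=0$. Taking $q$ large proves \eqref{e:level}. In particular, $A=\sum_{j,k}1_j\Delta_kA$ in $L_2(\mu_i)$.

\emph{3. Approximation in $\zeta$.} Choose an orthogonal basis of the range of $1_j\Delta_k$ cube by cube. This gives
\[
 1_j\Delta_kA=\sum_lc_l(\zeta)e_l(x),\qquad c_l(\zeta)=\int A(\zeta,x)e_l^*(x)\,dx,
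\]
with at most $C2^{kD}$ terms. The supports of the $e_l$ have bounded overlap, $|e_l|\le C$, and $\int|e_l^*|\le C$. Each $c_l$ is a signed mixture of elements of $\mathcal R_{n-D}$ with total mass at most $C\jb j$.

Apply \eqref{e:beta} to the $\zeta$-marginal of $\mu_i$ restricted to $\{x\in\operatorname{supp}e_l\}$, and replace $c_l$ by its approximant. The total squared error in $L_2(\mu_i)$ is at most
\[
 C\jb j^2L^{-2\beta}\int1_j\jb\zeta^2d\mu_i\le C\omega_j^2L^{-2\beta}.
\]
The error still lies in the range of $\Delta_k$. By \eqref{e:gain}, a space of dimension at most $C2^{kD}L$, independent of $A$, approximates $1_j\Delta_kA$ in $H_i$ within $C\omega_j2^{-k}L^{-\beta}$.

\emph{4. Distributing the dimensions.} For $M\ge1$, put $K=\lfloor\frac{2\alpha}5\log_2M\rfloor$. At each level $k\le K$, take
\[
 L=M\,2^{-kD-\epsilon\min(k,K-k)}
\]
with a small fixed $\epsilon>0$, and discard the levels $k>K$. The total dimension is at most $CM$. By Step 3, \eqref{e:gain} and \eqref{e:level}, the error for $1_jA$ is at most
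\[
 C\omega_j\Big(M^{-\beta}\sum_{k\le K}2^{k(\beta D-1)+\epsilon\beta\min(k,K-k)}+2^{-5K/2}\Big).
\]
For small $\epsilon$, the sum is $O(1)$ if $\beta D<1$, is $O(2^{K(\beta D-1)})$ if $\beta D>1$, and is $O(2^{\epsilon\beta K})$ if $\beta D=1$. In each case the conditions on $\alpha$ make the error at most $C\omega_jM^{-\alpha}$. For $M<1$ the zero space gives the same bound.

Finally, use this with $M\jb j^{-D-1}$ in place of $M$, and sum over $j$. The total dimension is at most $CM$, and the total error is at most $CM^{-\alpha}\sum_j\jb j^{-D-1}$.
\end{proof}

\subsection{The error bound}

\begin{theorem}\label{t:upper}
Let Assumption \ref{a:barron} hold. For all $m,m'\ge1$ there are $f_m\in\Net_m(Q)$ and $g_{m'}\in\Net_{m'}(Q)$ such that
\[
 \Err(f_m,g_{m'})\le C\Big(m^{-\frac12-\alpha}+(m')^{-\frac12-\frac3{2n}}\Big),
\]
where $\alpha$ can be chosen as follows.
\begin{enumerate}
\item[(a)] Without further assumptions, $\alpha=\frac3{2n}$.
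\item[(b)] If Assumption \ref{a:ell} holds and all moments of $\norm\eta_\infty$ are finite, then $\alpha=\min\{\frac5{2n},\frac3{2(n-d)}\}$. In the single case $d=p=2$, this value is replaced by any $\alpha\in(0,\frac12)$.
\item[(c)] If Assumption \ref{a:ell} holds and $\eta$ is deterministic and of bounded variation, then $\alpha=\frac5{2n}$.
\end{enumerate}
If $g$ depends only on time, $g_{m'}$ can be chosen likewise, and the second term improves to $(m')^{-2}$. The constant depends only on $d$, the lags, $T$, $\sigma$, $Q$, $\kappa$, $\alpha$ and the law of $\eta$.
\end{theorem}

Part (a) is the rate inherited from the coefficients and is included for comparison. The new exponents are those in (b) and (c).

\begin{proof}
Networks in $\Net_m(Q)$ have Lipschitz constants bounded independently of $m$. By Lemma \ref{l:stab}, it suffices to bound the two integrals in $R$.

Define $\mu_0$ by $\int G\,d\mu_0=E\int_0^TG(Z(s))\,ds$. The coefficients have linear growth, so $\int\jb z^2d\mu_0\le C$. Apply Lemmas \ref{l:width} and \ref{l:sparse} in $L_2(\mu_0)$ to each entry of $g$. With the It\^o isometry, this gives the diffusion term. If $g$ depends only on time, we restrict its representation to the time axis and use the two lemmas in dimension one, which gives $(m')^{-2}$. The same argument for $f$, with the Cauchy--Schwarz inequality, gives (a).

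For (b) and (c), by \eqref{e:H} and Lemma \ref{l:sparse} it suffices to show that $d_M(\mathcal R_n;H)\le CM^{-\alpha}$. There are at most $p$ phases and they occupy disjoint time intervals. We may therefore apply Proposition \ref{p:width} to each phase separately.

In case (b), Lemma \ref{l:width} gives \eqref{e:beta} with $\beta=3/(2(n-D))$. Then $5/(2D+3/\beta)=5/(2n)$, and $\beta\ge3/(2(n-d))$ with strict inequality for $i\ge2$. For $i=1$, the equality $\beta D=1$ means $d(5-2p)=2$, that is, $d=p=2$. So the proposition applies with the stated $\alpha$.

In case (c), note that $\alpha=5/(2n)<1$, since $n\geq3$. In phase $p$ we have $D=n-1$ and use $\beta=3/2$ as before. In a phase $i<p$, the measures $\nu$ are carried by the curve $s\mapsto\zeta(s)$, which has finite length. For $L\ge1$, cut it into $\lfloor L\rfloor$ pieces of diameter at most $C/L$. Elements of $\mathcal R_{n-D}$ are $1$-Lipschitz, so piecewise constants give \eqref{e:beta} with $\beta=1$. For $L<1$ the zero space does so. Since $D\le n-2$, we have $5/(2D+3)\ge5/(2n)$, and the proposition applies again.
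\end{proof}

Two extensions follow from the proof of Lemma \ref{l:stab}. First, an added epistemic diffusion with mean square at most $C_{g_e}$, as in \citet{EM}, increases the bound by at most $CC_{g_e}^{1/2}$. Second, the same networks can be restarted at any fixed time $t_0\le T$ from the observed random segment of $X$. The bound then holds on $[t_0,T]$, because $R(t)$ is replaced by $R(t)-R(t_0)$.

\section{Analysis of optimality}\label{s:lower}

We now prove matching lower bounds. Estimates for the coefficients alone do not suffice for this. The integral of an oscillating drift error is close to a martingale, so a wide diffusion net might conceivably cancel it. We use the delayed noise to separate the two errors.

Assume $T>\tau$, and fix an interval $I=(t_0,t_1]$ of phase $p$. Let $X^0$ solve \eqref{e:sdde} with $f=0$ and $g=\Id$, and let $Z^0$ be its input process. Put
\[
 O=\big(\tfrac{t_0+t_1}2,t_1\big)\times\{x\in\R^{dp}:|x|<1\}.
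\]
Let $e$ be the direction of the first coordinate of the delayed state $x_2$, and $e'$ that of the first coordinate of the present state $x_1$. Write $\partial$ and $\partial'$ for the corresponding derivatives.

\begin{lemma}\label{l:dual}
For Lipschitz $h:\R^n\to\R$ and $k:\R^n\to\R^d$, put $R^0=\int_Ih(Z^0)\,dt+\int_Ik(Z^0)\cdot dW$. Then, for all $\Psi\in C_c^\infty(O)$,
\[
 |(h,\partial\Psi)|\le C\norm\Psi_{H^2}\norm{R^0}_{L_2},\qquad|(k_1,\partial\Psi)|\le C\norm\Psi_{H^1}\norm{R^0}_{L_2},
\]
where $C$ does not depend on $h$, $k$ or $\Psi$.
\end{lemma}

\begin{proof}
By mollification we may take $h$ smooth. Write $Z^0(t)=(t,Y(t))$ and condition on $Y(t_0)=y$, where $|y|\le1$. The blocks of $Y$ are then independent on $I$. The first is a Brownian motion. For $l\geq 2$, block $l$ is the initial part of a Brownian bridge from $y_l$ to $y_{l-1}$ of duration $\tau_l-\tau_{l-1}\ge2|I|$. So $dY=\mathbf b(t,Y)\,dt+dB$ for a Brownian motion $B$, where
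\[
 \mathbf b_1=0,\qquad dB_1=dW,\qquad\mathbf b_l(t,x)=\frac{y_{l-1}-x_l}{t_0+\tau_l-\tau_{l-1}-t}\quad(l\ge2).
\]
The stochastic integral in $R^0$ is a limit of Riemann sums, so it equals $\int_Ik\cdot dB_1$ for almost every $y$. The Gaussian density $\pi(t,x)$ of $Y(t)$ is bounded below on $O$, uniformly in $|y|\le1$.

Let $u(t,x)=E[\int_t^{t_1}h(s,Y(s))\,ds\mid Y(t)=x]$ under this conditional law. Then $(\partial_t+\frac12\Delta+\mathbf b\cdot\nabla)u=-h$, and $\int_Ih\,dt=u(t_0,y)+\int_I\nabla u\cdot dB$. For a vector field $V=(V_1,\dots,V_p)\in C_c^\infty(O;\R^{dp})$, put $\Xi=\int_I(V/\pi)(t,Y(t))\cdot dB$. The It\^o isometry gives
\[
 E_y\Xi^2\le C\norm V_2^2,\qquad E_y[R^0\Xi]=-(u,\operatorname{div}V)+(k,V_1).
\]
First take $V=e\,(\frac12\Delta-\partial_t)\Psi-\mathbf b\,\partial\Psi$. Then $V_1=0$, and $\operatorname{div}V$ is the adjoint of $\partial_t+\frac12\Delta+\mathbf b\cdot\nabla$ applied to $\partial\Psi$. Hence $E_y[R^0\Xi]=(h,\partial\Psi)$.

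Next take $V=e'\,\partial\Psi-e\,\partial'\Psi$. This field is divergence free, so $E_y[R^0\Xi]=(k_1,\partial\Psi)$.

In both cases apply the Cauchy--Schwarz inequality, and integrate over the event $\{|Y(t_0)|\le1\}$, which has positive probability.
\end{proof}

The next two lemmas provide a Barron function that $m$ neurons cannot reproduce. They are proved in the appendix.

\begin{lemma}\label{l:hard}
There is $C_0$, depending only on $n$, with the following property. For each ball $U\subset\R^n$ of radius at most $1$ and each $\epsilon>0$, there is $A\ge1$ such that, for all $m\ge1$ and $N=Am^{1/n}$, some $\Phi\in C_c^\infty(U)$ satisfies this: for every network $h=\sum_{i\le m}a_i\sigma(w_i\cdot z+b_i)$ there is $\Psi\in C_c^\infty(U)$ with
\begin{gather*}
 \norm\Phi_{H^k},\ \norm\Psi_{H^k}\le C_0N^{k-1}\quad(0\le k\le n+3),\\
 (\partial\Phi,\partial\Psi)\ge C_0^{-1},\qquad|(h,\partial\Psi)|\le\epsilon N^{-(n+3)/2}\sum_i|a_i||w_i| .
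\end{gather*}
\end{lemma}

\begin{lemma}\label{l:embed}
For $F\in C_c^\infty(O)$ and $N\ge1$, we have $\norm F_\B\le CN^{(n+3)/2}\big(\norm F_2+N^{-n-2}\norm F_{H^{n+2}}\big)$.
\end{lemma}

\begin{theorem}\label{t:lower}
Let $T>\tau$, $\kappa\ge2$, $Q>1+\norm1_\B$ and $Q'>0$, and fix any initial path $\eta$. There is $c>0$ such that the following hold for every $m\ge1$.
\begin{enumerate}
\item[(a)] There is $f$ such that $(f,\Id)$ satisfies Assumptions \ref{a:barron} and \ref{a:ell}, and $\Err(\tilde f,\tilde g)\ge c\,m^{-\frac12-\frac5{2n}}$ for all $\tilde f\in\Net_m(Q')$ and all $Q'$-Lipschitz $\tilde g$.
\item[(b)] There is a diagonal $g$ such that $(0,g)$ satisfies Assumptions \ref{a:barron} and \ref{a:ell}, and $\Err(\tilde f,\tilde g)\ge c\,m^{-\frac12-\frac3{2n}}$ for all $\tilde g\in\Net_m(Q')$ and all $Q'$-Lipschitz $\tilde f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U\subset O$ be the ball of small radius $\ell$ centred at $(t_1-\ell,0)$. In this proof, the constants $C$ do not depend on $\ell$, $\epsilon$ or $m$. Take $N$ and $\Phi$ from Lemma \ref{l:hard}, and put
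\[
 F=\rho\,\partial\Phi,\qquad\rho=c_1N^{-(n+3)/2}.
\]
By Lemma \ref{l:embed}, $\norm F_\B\le Cc_1$, and hence $|F|\le Cc_1$. Fix $c_1$ so that $\norm F_\B\le1$ and $|F|\le1/4$. Then set $\epsilon=c_1/(2C_0Q')$. In case (a), let $f=(F,0,\dots,0)$ and $j=1$. In case (b), let $g=\operatorname{diag}(1+F,1,\dots,1)$ and $j=0$. The assumptions hold in both cases.

We have $X=X^0$ up to time $t_1-2\ell$. We claim that
\begin{equation}\label{e:close}
 \sup_{t\le T}\norm{X(t)-X^0(t)}_{L_2}\le C\rho N^{-j}.
\end{equation}
Apply Lemma \ref{l:stab} with $X^0$ as the true process and $X$ as the model. In case (b), the residual has norm at most $C\norm F_2\le C\rho$, because the spatial part of $Z^0(t)$ has a bounded density for $t\in I$. In case (a), integration by parts gives $\norm{\partial\Phi(t,\cdot)}_{-1,I}\le C\norm{\Phi(t,\cdot)}_2$. By Proposition \ref{p:avg}, the residual then has norm at most $C\rho\norm\Phi_2\le C\rho/N$. This proves \eqref{e:close}.

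Now take a model $(\tilde f,\tilde g)$ as in the statement, with error $\Err$. By Lemma \ref{l:stab}, $\norm{R(t_1)-R(t_0)}_{L_2}\le C\Err$. Let $R^0$ be the first component of $R(t_1)-R(t_0)$ with $Z$ replaced by $Z^0$. The integrands are uniformly Lipschitz, and they change only on an interval of length $2\ell$. So \eqref{e:close} gives
\[
 \norm{R^0}_{L_2}\le C\Err+C\sqrt\ell\,\rho N^{-j}.
\]
Let $h$ be the first entry of $\tilde f$ in case (a), and the $(1,1)$ entry of $\tilde g$ in case (b). Take $\Psi$ from Lemma \ref{l:hard}. Since $(1,\partial\Psi)=0$, Lemma \ref{l:dual} and the choice of $\epsilon$ yield
\[
 \frac\rho{2C_0}\le|(h-F,\partial\Psi)|\le CN^j\norm{R^0}_{L_2}\le CN^j\Err+C\sqrt\ell\,\rho .
\]
Fix $\ell$ so small that the last term is at most $\rho/(4C_0)$. This also fixes $A$. We conclude that $\Err\ge c\rho N^{-j}\ge c\,m^{-(n+3+2j)/(2n)}$.
\end{proof}

\begin{cor}\label{c:exact}
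Let $T$, $\kappa$ and $Q$ be as in Theorem \ref{t:lower}, and let $Q'\ge Q$. Let $\eta$ be deterministic and of bounded variation. Then
\[
 \sup_{f,g}\ \inf_{\tilde f\in\Net_m(Q'),\ \tilde g\in\Net_{m'}(Q')}\Err(\tilde f,\tilde g)\ \asymp\ m^{-\frac12-\frac5{2n}}+(m')^{-\frac12-\frac3{2n}},
\]
where the supremum is over all pairs satisfying Assumptions \ref{a:barron} and \ref{a:ell}. If $g$ is restricted to functions of time and $m'=m$, the order is $m^{-1/2-5/(2n)}$. For $p=2$ and $d\ge3$, both statements hold for every random $\eta$ such that $\norm\eta_\infty$ has all moments.
\end{cor}

\begin{proof}
Networks of bounded path norm are uniformly Lipschitz, so Theorem \ref{t:lower} gives the lower bounds. Theorem \ref{t:upper}(c) gives the upper bounds, where the second statement uses $\frac12+\frac5{2n}<2$. For $p=2$ and $d\ge3$, the minimum in Theorem \ref{t:upper}(b) equals $\frac5{2n}$.
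\end{proof}

The second statement covers the structure trained by \citet{EM}. There the diffusion depends on time and the initial path only, so it is a function of time once that path is given.

\section{Conclusions and further work}\label{s:end}

Elliptic noise gains one derivative in the drift of an SDDE, in the delayed states as well as the present one. For a given initial path of bounded variation, this raises the approximation exponent of the two-layer drift net from the coefficient-optimal $1/2+3/(2n)$ to $1/2+5/(2n)$. A state-dependent diffusion net has no such gain. Both orders are exact for networks of bounded path norm, and neither net can make up for too few neurons in the other.

The results concern the existence of networks and say nothing about training. The constants depend on the dimension, the lags and the time horizon. For general random initial paths, Theorem \ref{t:upper}(b) always improves on the coefficient rate, but we have proved it sharp only for $p=2$ and $d\ge3$. The exact order in the other cases remains open, as does a lower bound without any restriction on the weights.

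\appendix
\section{Functions used in the lower bound}

\subsection{Proof of Lemma \ref{l:hard}}

Nearly orthogonal ridge functions were used for entropy bounds by \citet{SX}. We localize them in both direction and offset, and discard the few that a given network can detect.

It suffices to treat the unit ball. For a ball with centre $z_0$ and radius $\ell$, replace $\Phi$ by $\ell^{1-n/2}\Phi((z-z_0)/\ell)$, do the same for $\Psi$, and replace $N$ by $N/\ell$. The norm bounds keep a constant depending only on $n$, the product $(\partial\Phi,\partial\Psi)$ is unchanged, and $\epsilon$ is multiplied by $\ell^{-1/2}$. We may assume $\epsilon\le1$ and $N\ge16$.

\emph{1. The family.} Fix $\chi\in C_c^\infty(U)$ with $\chi=1$ for $|z|\le1/2$. Fix $\psi=\psi_0^{(n+1)}$, where $0\ne\psi_0\in C_c^\infty((0,1))$. Let $\mathcal W$ be a maximal $1/N$-separated subset of $\{w\in S^{n-1}:w\cdot e\ge1/2\}$. Put
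\[
 J=\mathcal W\times\{k\in\mathbb Z:|k|\le N/8\},\qquad\phi_j(z)=\chi(z)\psi(Nw\cdot z-k)\quad\text{for }j=(w,k).
\]
Then $|J|\asymp N^n$. Fix a multi-index $\gamma$ and let $\varphi_j=N^{-|\gamma|}D^\gamma\phi_j$. This is a bounded linear combination of products of a derivative of $\chi$ and a function $\psi^{(l)}(Nw\cdot z-k)$.

Let $P=\{v\cdot z=s\}$ be a hyperplane with $|v|=1$, and put $\vartheta_w=1+N\sqrt{1-(v\cdot w)^2}$. The support of $\phi_j$ meets $P$ only if
\begin{equation}\label{e:meet}
 |k-Ns\,v\cdot w|\le\vartheta_w .
\end{equation}
Integrating by parts $n+1$ times within $P$, along the projection of $w$, gives $|\int_P\varphi_j|\le C\vartheta_w^{-n-1}$. For $L\ge1$, at most $CL^{n-1}$ directions in $\mathcal W$ have $\vartheta_w\le L$. With \eqref{e:meet}, it follows that
\begin{equation}\label{e:radon}
 \sum_{j\in J}\Big|\int_P\varphi_j\Big|\le C,\qquad\sum_{j:\ \vartheta_w>L}\Big|\int_P\varphi_j\Big|\le\frac CL .
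\end{equation}
The same bounds hold if $\varphi_j$ is multiplied by a fixed derivative of $\chi$.

Slice the support of $\varphi_{j'}$, which lies in a slab of width $1/N$, into parallel hyperplanes. Then \eqref{e:radon} gives $\sum_j|(\varphi_j,\varphi_{j'})|\le C/N$. By Schur's test,
\begin{equation}\label{e:bessel}
 \Big\|\sum_jc_j\varphi_j\Big\|_2^2\le\frac CN\sum_jc_j^2 .
\end{equation}
Restricting to $|z|\le1/2$ shows that $\norm{\partial^3\phi_j}_2^2\ge cN^5$. By averaging over signs, there are $\xi_j=\pm1$ with $\norm{\sum_j\xi_j\partial^3\phi_j}_2^2\ge cN^{n+5}$. For $S\subset J$, put
\[
 \Phi_S=N^{-(n+5)/2}\sum_{j\in S}\xi_j\,\partial^2\phi_j,\qquad\Phi=\Phi_J .
\]
By \eqref{e:bessel}, for $0\le k\le n+3$ and with constants depending only on $n$,
\begin{equation}\label{e:PhiS}
 \norm{\Phi_S}_{H^k}\le CN^{k-1}(|S|/N^n)^{1/2},\qquad\norm{\partial\Phi}_2\ge c .
\end{equation}

\emph{2. One neuron.} Consider $\sigma(\lambda v\cdot z+b)$ with $|v|=1$ and $\lambda>0$; constant neurons are orthogonal to $\partial\Phi_S$. Let $P_r=\{\lambda v\cdot z+b=r\}$, and put
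\[
 G_S(r)=\sum_{j\in S}\xi_j\int_{P_r}N^{-1}\partial\phi_j,\qquad G_S^0(r)=\sum_{j\in S}\xi_j\int_{P_r}\phi_j .
\]
Both functions are bounded by \eqref{e:radon}, and $G_S=(\lambda/N)(v\cdot e)(G_S^0)'$. Two integrations by parts give
\begin{equation}\label{e:pair}
 \big(\sigma(\lambda v\cdot z+b),\partial\Phi_S\big)=\lambda(v\cdot e)^2N^{-(n+3)/2}\int G_S(r)\,\sigma''(dr).
\end{equation}
By Assumption \ref{a:act}, we can write $\sigma''=\nu_1+q\,dr+\nu_2$, where $\nu_1$ has finite support, $q\in C_c^1(\R)$, and $\nu_2$ has total variation at most $\epsilon$. We can do so with the total variations of $\nu_1$ and $q\,dr$ bounded by that of $\sigma''$.

Let $\mathcal K=\operatorname{supp}\nu_1$ if $\lambda\int|q'|\le\epsilon N$, and let $\mathcal K=\operatorname{supp}\nu_1\cup\operatorname{supp}q$ otherwise. Call $j=(w,k)$ \emph{detected} if $\vartheta_w\le1/\epsilon$ and the support of $\phi_j$ meets $P_r$ for some $r\in\mathcal K$. The offsets $s=(r-b)/\lambda$, $r\in\mathcal K$, lie in at most $C_\epsilon$ intervals of length $C_\epsilon/N$. By \eqref{e:meet}, at most $C_\epsilon$ indices are detected, where $C_\epsilon$ depends only on $\epsilon$, $\sigma$ and $n$.

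If $S$ contains no detected index, then $|G_S|\le C\epsilon$ on $\mathcal K$ by \eqref{e:radon}. When $\lambda\int|q'|\le\epsilon N$, we also have $|\int G_Sq|\le(\lambda/N)\int|G_S^0q'|\le C\epsilon$. The measure $\nu_2$ contributes at most $C\epsilon$. In all cases, the integral in \eqref{e:pair} is at most $C\epsilon$ in absolute value.

\emph{3. The network.} Let $S$ be the set of indices detected by no neuron of $h$, and put $\Psi=\Phi_S$. Step 2 gives the bound on $(h,\partial\Psi)$, after dividing $\epsilon$ by a constant. Moreover, $|J\setminus S|\le C_\epsilon m=C_\epsilon A^{-n}N^n$. For large $A$, \eqref{e:PhiS} gives $\norm{\partial\Phi-\partial\Psi}_2\le\frac12\norm{\partial\Phi}_2$. Hence $(\partial\Phi,\partial\Psi)\ge c^2/2$. The Sobolev bounds are contained in \eqref{e:PhiS}. \qed

\subsection{Proof of Lemma \ref{l:embed}}

For ReLU, this follows from the Sobolev embedding of \citet{MSX}. For general $\sigma$ we use the ridgelet transform \citep{Candes,SM}.

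Let $\varrho_0$ be a real Schwartz function with $\hat\varrho_0\in C_c^\infty(\R\setminus\{0\})$. Put $\varrho=\varrho_0''$ and
\[
 K(s)=\int\varrho(b)\sigma(s+b)\,db=\int\varrho_0(r-s)\,\sigma''(dr).
\]
Then $\hat K(\omega)=\hat\varrho_0(-\omega)\widehat{\sigma''}(\omega)$. The function $\widehat{\sigma''}$ is continuous and not identically zero. We can therefore choose $\varrho_0$ so that $(2\pi)^{n-1}\int\hat K(\omega)|\omega|^{-n}d\omega=1$.

Put $a(w,b)=\int F(z)\varrho(w\cdot z+b)\,dz$. Then
\[
 \int a(w,b)\sigma(w\cdot x+b)\,db=\int F(z)K(w\cdot(x-z))\,dz=\frac1{2\pi}\int\hat K(\omega)\hat F(\omega w)e^{i\omega w\cdot x}d\omega .
\]
By Fourier inversion, the integral of this expression over $w\in\R^n$ is $F(x)$. Hence
\[
 \norm F_\B\le C\iint(\jb w+|b|)\,|a(w,b)|\,db\,dw .
\]
The Fourier transform of $a(w,\cdot)$ is $\hat\varrho(\omega)\hat F(-\omega w)$. Put $G=\sum_{|\gamma|\le2}|D^\gamma\hat F|$. The Cauchy--Schwarz inequality and Plancherel's theorem give
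\[
 \int(\jb w+|b|)|a|\,db\le C\jb w^{3/2}\Big\|\Big(1+\frac{b^2}{\jb w^2}\Big)a\Big\|_{L_2(db)}\le C\jb w^{3/2}\Big(\int_{\operatorname{supp}\hat\varrho}G(-\omega w)^2d\omega\Big)^{1/2}.
\]
We have $\int\jb w^3\jb{w/N}^{-2n-4}dw\le CN^{n+3}$, and $\operatorname{supp}\hat\varrho$ is a compact subset of $\R\setminus\{0\}$. The Cauchy--Schwarz inequality in $w$ therefore yields
\[
 \norm F_\B\le CN^{(n+3)/2}\norm{\jb{\cdot/N}^{n+2}G}_2 .
\]
Since $F$ is supported in the bounded set $O$, the last norm is at most $C(\norm F_2+N^{-n-2}\norm F_{H^{n+2}})$. \qed

\end{document}
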